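\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{A short proof of the minimax rate for gradient-free optimization of derivatives under strong convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the minimization of a strongly convex derivative $f=\partial_j^kg$ from $N$ noisy values of a $(\beta+k)$-H\"older function $g$ on $\R^d$, where $\beta\ge2$. Akhavan, Louati and Tsybakov showed that a kernel-based projected gradient method has error $O(d^{(2\beta+k-1)/(\beta+k)}N^{-(\beta-1)/(\beta+k)})$, and that no sequential method has a better rate in $N$. We give short, self-contained proofs of both bounds. For the lower bound, we add a sine wave to a function of the class and also subtract it. The two resulting objectives have a known sum, and their likelihood ratios have a product that is bounded below along every trajectory. These two facts replace the bump function, the computation of minimizers and the information-theoretic inequalities of earlier proofs. The upper bound, for the same algorithm, reduces to one telescoping sum. Both results come with explicit constants and hold for a larger range of parameters.
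\end{abstract}

\section{Introduction}\label{sec:intro}

In gradient-free stochastic optimization, a learner looks for a minimizer while seeing only noisy function values. For a strongly convex objective of H\"older smoothness $\beta\ge2$, the best error achievable with $N$ values is of order $N^{-(\beta-1)/\beta}$ \citep{PT90}. Akhavan, Louati and Tsybakov \citep{ALT26} extended this result to an indirect problem, in which one queries a function $g$ but wants to minimize its derivative $f=\partial_j^kg$. Their main result has two halves, Theorems~5.1 and~5.2 of \citep{ALT26}, which together show that the optimal rate in $N$ becomes $N^{-(\beta-1)/(\beta+k)}$.

This paper gives a simpler proof of both halves. The larger change is in the lower bound. The customary hard instance is an explicit polynomial plus a localized bump. However, the proof only uses that the perturbation of $g$ is uniformly small and that the perturbation of $f$ has a nonzero slope at one point. A sine wave $w$ has both properties, and all its derivatives are explicit. We take the hypotheses $g_\pm=g_0\pm w$ and compare each of them with the midpoint $g_0$. If $f_\pm,f_0$ are the corresponding objectives, $z_t$ the queries and $\Lambda_\pm$ the Gaussian likelihood ratios with respect to $g_0$, then
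\begin{equation}\label{eq:two}
f_++f_-=2f_0,\qquad \Lambda_+\Lambda_-=\exp\Bigl(-\frac1{\sigma^2}\sum_{t=1}^Nw(z_t)^2\Bigr).
\end{equation}
The first identity shows that no point is nearly optimal for both objectives. The second shows that no choice of queries distinguishes them reliably. Neither depends on the form of $g_0$.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $e_1,\dots,e_d$ for the canonical basis. The set $\Theta\subset\R^d$ is compact and convex, has non-empty interior and has diameter $R$. The projection onto it is $\Pi_\Theta$, and $\Theta^+$ is the set of points within distance $1$ of it. We fix $\beta\ge2$, an integer $k\ge0$ and a coordinate $j$. We let $\ell$ be the largest integer strictly below $\beta+k$, so that $\ell\ge k+1$, and we put
\[
r:=\frac{\beta-1}{\beta+k}\in(0,1).
\]
Given positive constants $\alpha,L,L_f,G,G_g,\bar L$, the class $\F'=\F'_{\alpha,\beta,k}(L,L_f,G,G_g,\bar L)$ of \citep{ALT26} consists of the functions $g:\R^d\to\R$ for which $g$ and $f=\partial_j^kg$ have the following properties:
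\begin{enumerate}
\item[(a)] $g$ lies in the H\"older class $\F_{\beta+k}(L)$ of Section~\ref{sec:prel};
\item[(b)] $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\alpha2\|y-x\|^2$ for $x,y\in\Theta$;
\item[(c)] $\|\nabla f(x)-\nabla f(y)\|\le L_f\|x-y\|$ for $x,y\in\Theta$;
\item[(d)] $\|\nabla f\|\le G$ on $\Theta$;
\item[(e)] $\|\nabla g\|\le G_g$ on $\Theta^+$;
\item[(f)] $\|\nabla g(x)-\nabla g(y)\|\le\bar L\|x-y\|$ for $x,y\in\Theta^+$;
\item[(g)] the minimizer $x^\star$ of $f$ over $\Theta$ is an interior point of $\Theta$.
\end{enumerate}
We write $f^\star=\min_\Theta f$, and likewise for objectives carrying a subscript.

\paragraph{Contributions:}
\begin{itemize}
\item \textbf{A shorter proof of the upper bound.} Theorem~\ref{thm:upper} gives the bound $Cd^{1+r}N^{-r}$ for the last iterate of the algorithm of \citep{ALT26}. The proof keeps the usual bias--variance scheme. It needs no Chung-type lemma, does not use (d) or (f), and allows more step sizes.
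\item \textbf{An elementary proof of the lower bound.} Theorem~\ref{thm:lower} derives a lower bound of order $N^{-r}$, for all $N\ge1$, from \eqref{eq:two} and Jensen's inequality. It applies around any function that satisfies the constraints of the class strictly. Corollary~\ref{cor:lower} shows that this covers all the constants treated in \citep{ALT26}.
\end{itemize}

Section~\ref{sec:problem} describes the model and Section~\ref{sec:related} reviews earlier proofs. The algorithm is recalled in Section~\ref{sec:prel}. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\section{Problem setting}\label{sec:problem}

\noindent\textit{Sequential oracle.}
The function $g\in\F'$ is unknown. For $t=1,\dots,N$, a query at $z_t\in\R^d$ returns
\begin{equation}\label{eq:obs}
y_t=g(z_t)+\xi_t,\qquad \E[\xi_t^2]\le\sigma^2 .
\end{equation}

\begin{definition}[Sequential algorithm]
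A sequential algorithm takes each $z_t$ to be a measurable function of $(z_i,y_i)_{i<t}$ and of a random element $\zeta$, which collects all the randomization of the learner. The law of $\zeta$ does not depend on $g$, and $\zeta$ is independent of $(\xi_1,\dots,\xi_N)$.
\end{definition}

\noindent\textit{Performance criterion.}
An estimator is a $\Theta$-valued measurable function $\widehat x_N$ of $\zeta$ and $(z_i,y_i)_{i\le N}$. Its error is $\E[f(\widehat x_N)-f^\star]$. In the upper bound the noises may be dependent and need not be centered. In the lower bound they are i.i.d.\ Gaussian.

\section{Related work}\label{sec:related}

The class, the algorithm and the two rates considered here are due to \citep{ALT26}. Randomized kernel estimators of the gradient go back to Polyak and Tsybakov \citep{PT90} and were developed for $k=0$ in \citep{BP16,APT20,ACPT24}. Our bias computation is that of \citep{ALT26} in condensed form. That paper solves the error recursion by proving a non-asymptotic version of Chung's lemma \citep{Chung54}. We instead multiply the recursion by a polynomial weight that makes it telescope, a standard device for stochastic gradient methods; see, for example, \citep{LSB12}.

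Lower bounds for $k=0$ are usually obtained from localized perturbations of a quadratic \citep{PT90,APT20,ACPT24,Yu24}. Zhang et al.\ \citep{Zhang26} and Loginov et al.\ \citep{Loginov26} recently found the sharp dependence on $d$ for $k=0$ and $\beta>2$, under operator-norm smoothness. Paquier et al.\ \citep{Paquier26} minimize derivatives without convexity, where the rates are different. For strongly convex derivatives of order $k\ge1$, we know of no proof other than that of \citep{ALT26}. The table compares our lower bound argument with that proof and with the short argument of \citep{Zhang26}. The latter also yields a dimension factor, which we do not seek.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2cm}p{3.7cm}p{3.7cm}p{3.5cm}}
\hline
Step & \citep{ALT26}, $k\ge0$ & \citep{Zhang26}, $k=0$ & This paper, $k\ge0$\\
\hline
Perturbation & $C^\infty$ bump & linear form times a $C^\infty$ radial cutoff & sine wave\\
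Separation & minimizers located by the implicit function theorem & minimizers computed where the cutoff equals $1$ & one gradient step, no minimizer located\\
Information & Kullback--Leibler chain rule, Pinsker, reduction to testing & Kullback--Leibler chain rule, Pinsker, Assouad & pointwise identity, Jensen\\
\hline
\end{tabular}
\end{center}

Several of our ingredients have precedents. Measuring the separation of two objectives by $\inf(f_++f_-)-f_+^\star-f_-^\star$ is due to Agarwal et al.\ \citep{ABRW12}. Lower bounds around a prescribed function appear, for other oracles or classes, in \citep{ZCDL16,WBS18}. Sine waves are classical test functions for inequalities between derivatives, and the localized perturbation used in \citep{Yu24} for $k=0$, $\beta=3$ is built from trigonometric pieces. Our last step is a form of Le Cam's two-point method and of his bound on the overlap of two laws by their Hellinger affinity \citep[Chapter~2]{Tsybakov09}; we prove the form we need directly. The contribution is to combine a global sine perturbation with the midpoint identities \eqref{eq:two}, which makes each step a few lines long.

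\section{Preliminaries}\label{sec:prel}

\subsection{H\"older class}

A function $g\in C^\ell(\R^d)$ belongs to $\F_{\beta+k}(L)$ if its Taylor polynomial $P_x$ of order $\ell$ at $x$ satisfies
\begin{equation}\label{eq:holder}
|g(z)-P_x(z)|\le L\|z-x\|^{\beta+k},\qquad x,z\in\R^d .
\end{equation}
The H\"older constant of a sum is thus at most the sum of the constants. For $g\in\F'$, property (g) gives $\nabla f(x^\star)=0$. Adding (b) at the pairs $(x,x^\star)$ and $(x^\star,x)$, and integrating (c) along a segment, we get for $x,y\in\Theta$
\begin{gather}
\langle\nabla f(x),x-x^\star\rangle\ge\alpha\|x-x^\star\|^2,\label{eq:mono}\\
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac{L_f}2\|y-x\|^2.\label{eq:descent}
\end{gather}
Comparing \eqref{eq:descent} with (b) shows that $L_f\ge\alpha$ whenever $\F'$ is non-empty.

\subsection{Oracle model and gradient estimator}

We recall the algorithm of \citep{ALT26}. It uses any two bounded kernels $K_k,K_1$ on $[-1/2,1/2]$ such that
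\begin{equation}\label{eq:kernels}
\begin{aligned}
\int u^aK_k(u)\,du&=k!\,\mathbf 1\{a=k\}&&\text{for }0\le a\le\ell,\\
\int v^bK_1(v)\,dv&=\mathbf 1\{b=1\}&&\text{for $b=0$ and for odd }b\le\ell .
\end{aligned}
\end{equation}
Polynomial solutions exist because the Gram matrix of $1,u,\dots,u^\ell$ is invertible. Put $\bar K:=(\int K_k^2\int K_1^2)^{1/2}$.

The algorithm starts at any $x_0\in\Theta$ and makes $T$ steps of $2d$ queries each, so that $N=2dT$. Fix $h\in(0,1]$. At step $t=0,\dots,T-1$ it observes, for $l=1,\dots,d$,
\[
y^\pm_{t,l}=g(x_t+hU_{t,l}e_j\pm hV_{t,l}e_l)+\varepsilon^\pm_{t,l}.
\]
The variables $U_{t,l},V_{t,l}$ are i.i.d.\ uniform on $[-1/2,1/2]$. Their family is independent of the family of noises $\varepsilon^\pm_{t,l}$, each of which has second moment at most $\sigma^2$. The update is
\begin{equation}\label{eq:sgd}
\tilde g_{t,l}=\frac{K_k(U_{t,l})K_1(V_{t,l})}{2h^{k+1}}\,(y^+_{t,l}-y^-_{t,l}),
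\qquad
x_{t+1}=\Pi_\Theta(x_t-\eta_t\tilde g_t),
\end{equation}
where $\tilde g_t=(\tilde g_{t,1},\dots,\tilde g_{t,d})$. Let $\mathcal H_t$ be the $\sigma$-field generated by all the noises, past and future, and by the randomization of the steps before $t$. Then $x_t$ is $\mathcal H_t$-measurable, and the randomization of step $t$ is independent of $\mathcal H_t$.

\section{Main results}\label{sec:main}

\subsection{Upper bound}

\begin{lemma}[Bias and second moment]\label{lem:est}
For $g\in\F'$, $h\in(0,1]$ and every $t$,
\[
\bigl\|\E[\tilde g_t\mid\mathcal H_t]-\nabla f(x_t)\bigr\|^2\le B:=d\bar K^2L^2h^{2\beta-2},
\qquad
\E\|\tilde g_t\|^2\le M:=\frac{d\bar K^2(G_g+2\sigma)^2}{4h^{2k+2}} .
\]
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\beta\ge2$, $k\ge0$, $T\ge1$ and $N=2dT$. Run \eqref{eq:sgd} with $\eta_t=\gamma/(t+t_0)$ and $h=\min(\kappa T^{-1/(2(\beta+k))},1)$, where $\gamma\ge2/\alpha$, $t_0\ge1$ and $\kappa>0$. Then, for every $x_0\in\Theta$,
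\[
\sup_{g\in\F'}\E[f(x_T)-f^\star]\le C\,d^{(2\beta+k-1)/(\beta+k)}\,N^{-(\beta-1)/(\beta+k)},
\]
where
\[
C=L_f\Bigl(t_0^2R^2+\frac{\gamma\bar K^2L^2\kappa^{2\beta-2}}{\alpha}
+\frac{\gamma^2\bar K^2(G_g+2\sigma)^2}{4\min(\kappa,1)^{2k+2}}\Bigr).
\]
\end{theorem}

\begin{remark}[Comparison with the original upper bound]
Theorem~5.1 of \citep{ALT26} is the case $\gamma\ge4/\alpha$, $t_0\ge\alpha\gamma$. In the notation of that paper, $\bar KL=C_{\mathrm{bias}}$ and $\bar K^2(G_g+2\sigma)^2/4\le C_{\mathrm{var}}$, so $C$ is controlled by the same quantities as there.
\end{remark}

\subsection{Lower bound}

We say that $g_0$ has \emph{margin} $\delta>0$ in $\F'$ if it still satisfies (a)--(g) when $\alpha$ is increased by $\delta$ and each of $L,L_f,G,G_g,\bar L$ is decreased by $\delta$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\beta\ge2$, $k\ge0$, and let the noises in \eqref{eq:obs} be i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Let $g_0$ have margin $\delta$ in $\F'$. Choose $\rho\in(0,1]$ such that $\Theta$ contains the closed ball of radius $\rho$ around the minimizer of $\partial_j^kg_0$, and put
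\[
c:=\min\{\delta/2,\ \alpha\rho^2/4,\ \sigma\}.
\]
Then, for every $N\ge1$, every sequential algorithm and every estimator $\widehat x_N$,
\begin{equation}\label{eq:lower}
\sup_{g\in\F'}\E[f(\widehat x_N)-f^\star]\ge\frac{c^2}{4\mathrm eL_f}\,N^{-(\beta-1)/(\beta+k)} .
\end{equation}
\end{theorem}

For an explicit $g_0$, place the origin at the center of a closed ball of radius $\rho\le1$ contained in $\Theta$, and take the polynomial used in \citep{ALT26},
\[
q(u):=\frac{2\alpha}{(k+2)!}\,u_j^{k+2}+\frac{\alpha}{k!}\,u_j^k\sum_{l\ne j}u_l^2,\qquad u\in\R^d .
\]

\begin{corollary}[Explicit range of constants]\label{cor:lower}
Let the noise be as in Theorem~\ref{thm:lower}, and put $L_0:=2\alpha/(k+2)!+\alpha/k!$. Suppose that
\[
\delta:=\min\Bigl\{\alpha,\ L-L_0,\ L_f-2\alpha,\ G-2\alpha\max_{u\in\Theta}\|u\|,\
G_g-\max_{\Theta^+}\|\nabla q\|,\ \bar L-\max_{\Theta^+}\|\nabla^2q\|_{\mathrm{op}}\Bigr\}>0 .
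\]
Then \eqref{eq:lower} holds with the constant $c^2/(12\mathrm e\alpha)$, where $c=\min\{\delta/2,\alpha\rho^2/4,\sigma\}$.
\end{corollary}

\begin{remark}[Comparison with the original lower bound]
The conditions on the constants for Theorem~5.2 of \citep{ALT26} are listed at the end of its proof. They require $L>L_0$ and $L_f\ge3\alpha$, and they bound the last three entries of the above minimum from below by positive numbers depending only on $\alpha$ and $k$. Under these conditions, Corollary~\ref{cor:lower} gives a constant depending only on $\alpha,\sigma,L,k$ and $\rho$. This is the full assertion of that theorem. Here $\Theta$ enters the constant through an inscribed ball, whereas \citep{ALT26} uses an inscribed cube.
\end{remark}

\begin{remark}[Some condition on the constants is necessary]
The class is empty if $L_f<\alpha$. If $L_f=\alpha$ and $k=0$, each member equals $f^\star+\frac\alpha2\|x-x^\star\|^2$ on $\Theta$. With the origin placed as above, $f(-\rho e_l)-f(\rho e_l)=2\alpha\rho\langle x^\star,e_l\rangle$. Averaging repeated queries at these $2d$ points then gives error $O(1/N)$ for fixed $d$, so the lower bound fails. A similar degeneracy is noted in \citep[Section~5]{Zhang26}. Theorem~\ref{thm:lower} omits only boundary cases: a function with positive margin exists whenever $(\alpha,L,L_f,G,G_g,\bar L)$ is interior to the set of constants for which $\F'$ is non-empty.
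\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for the upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Fix $t,l$ and omit these indices from $U,V,\varepsilon^\pm$. Put $W=K_k(U)K_1(V)$, so that $\E W=0$ and $\E W^2=\bar K^2$. The query points $z^\pm=x_t+hUe_j\pm hVe_l$ lie within distance $h$ of $x_t$. By \eqref{eq:holder} and the binomial formula, whether or not $l=j$,
\[
\frac{g(z^+)-g(z^-)}2=\sum_{\substack{a+b\le\ell\\ b\text{ odd}}}\frac{h^{a+b}U^aV^b}{a!\,b!}\,\partial_j^a\partial_l^bg(x_t)+Q,
\qquad |Q|\le Lh^{\beta+k}.
\]
Multiply by $W/h^{k+1}$ and take the expectation given $\mathcal H_t$. By \eqref{eq:kernels}, only the term $(a,b)=(k,1)$ of the sum survives, and it gives $\partial_lf(x_t)$. The term $Q$ contributes at most $\bar KLh^{\beta-1}$ in absolute value. The noises contribute nothing to $\E[\tilde g_{t,l}\mid\mathcal H_t]$, since they are $\mathcal H_t$-measurable and $\E W=0$. Squaring and summing over $l$ gives the first bound.

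The segment $[z^-,z^+]$ lies in $\Theta^+$ and has length at most $1$. So (e) gives
\[
|\tilde g_{t,l}|\le\frac{|W|}{2h^{k+1}}\,\bigl(G_g+|\varepsilon^+|+|\varepsilon^-|\bigr).
\]
The two factors are independent, and the second has $L^2$ norm at most $G_g+2\sigma$. This gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\Delta_t=\E\|x_t-x^\star\|^2$. By \eqref{eq:mono} and Lemma~\ref{lem:est},
\[
2\,\E\langle\tilde g_t,x_t-x^\star\rangle\ge2\alpha\Delta_t-2\sqrt{B\Delta_t}\ge\alpha\Delta_t-B/\alpha .
\]
Projection onto $\Theta$ does not increase the distance to $x^\star$, so
\[
\Delta_{t+1}\le\E\|x_t-x^\star-\eta_t\tilde g_t\|^2\le(1-\alpha\eta_t)\Delta_t+\eta_tB/\alpha+\eta_t^2M .
\]
Multiply by $s^2$, where $s=t+t_0$. Since $\alpha\gamma\ge2$, we have $s^2(1-\alpha\eta_t)\le s^2-2s\le(s-1)^2$, and hence
\[
s^2\Delta_{t+1}\le(s-1)^2\Delta_t+s\gamma B/\alpha+\gamma^2M .
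\]
This telescopes over $t=0,\dots,T-1$. The largest value of $s$ is $T+t_0-1\ge T$, and dividing the sum by its square gives
\begin{equation}\label{eq:DeltaT}
\Delta_T\le\frac{t_0^2R^2}{T^2}+\frac{\gamma B}{\alpha}+\frac{\gamma^2M}{T}.
\end{equation}
With $\tau=T^{-1/(2(\beta+k))}\le1$ we have $\min(\kappa,1)\tau\le h\le\kappa\tau$ and $\tau^{2\beta-2}=T^{-1}\tau^{-2k-2}=T^{-r}$. Thus \eqref{eq:DeltaT} gives $L_f\Delta_T\le CdT^{-r}$. By \eqref{eq:descent} at $x=x^\star$ and $T=N/(2d)$,
\[
\E[f(x_T)-f^\star]\le\tfrac12L_f\Delta_T\le\tfrac12Cd\,(2d/N)^r\le Cd^{1+r}N^{-r},
\]
and $1+r=(2\beta+k-1)/(\beta+k)$.
\end{proof}

\subsection{Proofs for the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x^\circ$ be the minimizer of $f_0=\partial_j^kg_0$ over $\Theta$, so that $\nabla f_0(x^\circ)=0$.

\medskip
\noindent\textit{The two hypotheses.}
Put $h=N^{-1/(2(\beta+k))}\le1$ and
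\[
\varphi(u)=c\,h^{\beta+k}\sin\Bigl(\frac uh-\frac{k\pi}2\Bigr),\qquad
w(x)=\varphi(\langle x-x^\circ,e_j\rangle),\qquad g_\pm=g_0\pm w .
\]
Then $|w|\le c/\sqrt N$ on $\R^d$, and the objectives $f_\pm=\partial_j^kg_\pm$ are
\begin{equation}\label{eq:fpm}
f_\pm(x)=f_0(x)\pm c\,h^\beta\sin\bigl(\langle x-x^\circ,e_j\rangle/h\bigr).
\end{equation}
In particular, $f_\pm(x^\circ)=f_0^\star$ and $\nabla f_\pm(x^\circ)=\pm c\,h^{\beta-1}e_j$.

\medskip
\noindent\textit{Both hypotheses belong to the class.}
The derivative $\varphi^{(m)}$ is a sine wave of amplitude $ch^{\beta+k-m}$. As $\beta\ge2$, this is at most $c$ for $m\le k+2$. Hence $\nabla w$ and $\nabla\partial_j^kw$ are bounded by $c$ and are $c$-Lipschitz. With $\nu=\beta+k-\ell\in(0,1]$ we also have
\[
|\varphi^{(\ell)}(u)-\varphi^{(\ell)}(v)|\le c\,h^\nu\min\{2,|u-v|/h\}\le2c\,|u-v|^\nu ,
\]
so Taylor's formula with Lagrange remainder gives $w\in\F_{\beta+k}(2c)$. Adding $\pm w$ to $g_0$ therefore worsens each constant in (a)--(f) by at most $2c\le\delta$, which the margin allows. If $x$ is on the boundary of $\Theta$, then $\|x-x^\circ\|\ge\rho$, so (b) for $f_0$ and \eqref{eq:fpm} give
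\[
f_\pm(x)\ge f_0^\star+\alpha\rho^2/2-c>f_\pm(x^\circ).
\]
This proves (g), and $g_\pm\in\F'$.

\medskip
\noindent\textit{The sum of the objectives.}
The gradient step $x^\circ-\nabla f_\pm(x^\circ)/L_f$ stays in $\Theta$, because its length is at most $c/\alpha\le\rho$. Applying \eqref{eq:descent} to this step gives $f_\pm^\star\le f_0^\star-D/2$, where
\[
D:=c^2h^{2\beta-2}/L_f=c^2N^{-r}/L_f .
\]
Since $f_++f_-=2f_0\ge2f_0^\star$ on $\Theta$, the non-negative errors $X_\pm:=f_\pm(\widehat x_N)-f_\pm^\star$ satisfy, for all data,
\begin{equation}\label{eq:sum}
X_++X_-\ge D .
\end{equation}

\medskip
\noindent\textit{The product of the likelihood ratios.}
Let $P_0,P_\pm$ be the laws of $(\zeta,y_1,\dots,y_N)$ under $g_0,g_\pm$, with expectations $\E_0,\E_\pm$. Each $z_t$ is a function of $(\zeta,y_1,\dots,y_{t-1})$, and this function does not depend on $g$. Given $\zeta$, the observations under $g$ have density
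\[
(2\pi\sigma^2)^{-N/2}\exp\Bigl(-\frac1{2\sigma^2}\sum_{t=1}^N(y_t-g(z_t))^2\Bigr).
\]
Let $\Lambda_\pm=dP_\pm/dP_0$ be the ratios of these densities. The identity $(a-b)^2+(a+b)^2-2a^2=2b^2$, with $a=y_t-g_0(z_t)$ and $b=w(z_t)$, gives for all data
\begin{equation}\label{eq:product}
\Lambda_+\Lambda_-=\exp\Bigl(-\frac1{\sigma^2}\sum_{t=1}^Nw(z_t)^2\Bigr)\ge\exp(-c^2/\sigma^2)\ge1/\mathrm e .
\end{equation}

\medskip
\noindent\textit{Conclusion.}
Each of $\Lambda_+,\Lambda_-$ is at least $\Lambda_+\Lambda_-/(\Lambda_++\Lambda_-)$. Using \eqref{eq:sum} and \eqref{eq:product}, and then Jensen's inequality with $\E_0\Lambda_\pm=1$, we get
\[
\E_+X_++\E_-X_-=\E_0[\Lambda_+X_++\Lambda_-X_-]
\ge\frac D{\mathrm e}\,\E_0\Bigl[\frac1{\Lambda_++\Lambda_-}\Bigr]\ge\frac D{2\mathrm e}.
\]
One of the two terms on the left is therefore at least $D/(4\mathrm e)$, which is \eqref{eq:lower}.
\end{proof}

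\begin{proof}[Proof of Corollary~\ref{cor:lower}]
The polynomial $q$ is homogeneous of degree $k+2$, and $|q(u)|\le L_0\|u\|^{k+2}$. Its Taylor remainder in \eqref{eq:holder} is $0$ if $\beta>2$ and $q(z-x)$ if $\beta=2$. Hence $q\in\F_{\beta+k}(L_0)$. The function $\partial_j^kq(u)=\alpha\|u\|^2$ is $2\alpha$-strongly convex, has gradient $2\alpha u$ and is minimized at $0$. Since $\Theta^+$ is convex, $\nabla q$ is Lipschitz there with constant $\max_{\Theta^+}\|\nabla^2q\|_{\mathrm{op}}$. So $q$ has margin $\delta$ in the subclass of $\F'$ obtained by replacing $L_f$ with $\min(L_f,3\alpha)$. Apply Theorem~\ref{thm:lower} to this subclass with $g_0=q$.
\end{proof}

\section{Discussion and conclusion}

We have proved both halves of the main result of \citep{ALT26} using Taylor's formula and elementary inequalities. The sine wave also explains the exponent. At length scale $h$, smoothness allows an oscillation of amplitude $h^{\beta+k}$ in $g$. It cannot be reliably detected when $h^{\beta+k}$ is of order $N^{-1/2}$. After $k+1$ differentiations it gives $f$ a slope of order $h^{\beta-1}$, and not knowing the sign of this slope costs its square, $N^{-(\beta-1)/(\beta+k)}$.

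The hypotheses $g_\pm$ are within uniform distance $\sigma/\sqrt N$ of $g_0$, and $g_0$ is any function with positive margin. The rate in $N$ therefore cannot be improved even by a learner who is told in advance that $g$ lies this close to $g_0$.

Our proofs do not narrow the factor $d^{(2\beta+k-1)/(\beta+k)}$ between the two bounds. It would be interesting to know whether the dimension-sharp constructions of \citep{Zhang26,Loginov26} extend to $k\ge1$.

\end{document}
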